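# A Conditional Lower Bound for Finding a k-Median in a Directed Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-median of a directed tree with $n$ nodes and path length $P$ can be found in $O(Pk^2)$ time by an algorithm of Vigneron, Gao, Golin, Italiano and Li, and in $O(Pk)$ time with a counting argument of Tamir. We show that further polynomial progress would carry over to weighted cliques. If $k$ and $P$ are fixed powers of $n$ with $\sqrt n\le k\le P/n$, then an $O((Pk)^c)$ algorithm yields an $O(N^{(c+\varepsilon)q})$ algorithm for minimum-weight $q$-clique on $N$ vertices, for every $\varepsilon>0$ and all large $q$. Hence, under the combinatorial clique hypothesis, $O(Pk)$ is essentially optimal for combinatorial algorithms in this range, and their worst case is cubic. The same conclusion holds for Tamir's $O(kn^2)$ bound on undirected trees with $k\ge\sqrt n$.

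**Keywords:** Analysis of Algorithms, Fine-Grained Complexity, Lower Bounds, Facility Location, $k$-Median Problem.

## 1 Introduction

Let $T$ be a tree with weighted nodes, whose edges have lengths and point towards the root. We must choose $k$ nodes, the root among them, to hold *proxies*. Each node then pays its weight times the distance to the first proxy on its way up. A $k$-median is a choice with the least total payment. In the undirected version, a node may use the nearest proxy anywhere in the tree.

For undirected trees with $n$ nodes, Kariv and Hakimi [1] obtained $O(k^2n^2)$ time, and Tamir [2] obtained $O(kn^2)$. Vigneron et al. [3] solved the directed problem in $O(Pk^2)$ time and $O(nk)$ space. Here the path length $P$ is the sum, over all nodes, of the number of edges up to the root. One factor $k$ is easy to remove. Fix the covering ancestor $u$ in the recurrences in the appendix of [3], and truncate each table at the size of its subtree. Tamir's count then gives $O(k|T_u|)$ time for $u$, and $O(Pk)$ in all. For constant $k$ there are $O(n\,\mathrm{polylog}\,n)$ algorithms [4, 5]. We know of no earlier reduction giving evidence that either version needs more than quadratic time.

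In this paper we relate the remaining bound $O(Pk)$ to the problem of finding a minimum-weight $q$-clique in an edge-weighted graph on $N$ vertices. Let $\eta$ be the infimum of the numbers $c$ such that this problem can be solved in $O(N^{cq})$ time for all large $q$. Our main result, Theorem 3.3, is the following.

> Let $\frac12\le\beta\le\alpha\le1$. On trees with $P=\Theta(n^{1+\alpha})$ and $k=\Theta(n^\beta)$, directed or undirected, the $k$-median problem cannot be solved in $O((Pk)^{\eta-\varepsilon})$ time for any $\varepsilon>0$.

The combinatorial clique hypothesis [6] says that algorithms avoiding algebraic techniques, such as fast matrix multiplication, cannot improve the exponent of exhaustive search, even without weights. This class of algorithms is informal, but our reduction only writes down a tree. Under the hypothesis, combinatorial algorithms therefore need $(Pk)^{1-o(1)}$ time in the stated range. For $\alpha=1$ this matches Tamir's bound, and for $\alpha=\beta=1$ it is $n^{3-o(1)}$.

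For unrestricted algorithms the value of $\eta$ is open. Alman and Vassilevska Williams [7] recently proved $\eta<1$. The triangle algorithm of Bringmann and Gorbachev [8], who also survey other recently refuted hypotheses, gives $\eta\le0.993$. Our theorem does not depend on any of those hypotheses. It shows, for instance, that a quadratic $k$-median algorithm would give $\eta\le2/3$. We make no claim about $k<\sqrt n$ or about balanced trees.

The dynamic program has three indices: an ancestor, a node, and a number of proxies. We make them the three vertices of a triangle. The difficulty is that a subtree learns about the ancestor only through its distance, and the cost of each placement is linear in that distance. Our main tool (Lemma 2.1) is a subtree of size $N^{O(t^{2/3})}$ whose optimal placement nevertheless decodes $t$ digits, each with $N$ possible values, from this one number.

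Several ideas are borrowed. Viewing a clique as a triangle is due to Nešetřil and Poljak [9], and cliques were used to derive cubic bounds for inputs of linear size in [6, 10]. Kociumaka and Polak [11] use a hop budget to make two paths agree on a vertex of a triangle, and we use the budget $k$ in the same way. Reading a parameter repeatedly in recursive copies goes back to lower bounds for parametric shortest paths [12, 13]. Those constructions pass information through the vertices of a layered graph, whereas our copies share only one sum.

The undirected case needs different weights and lengths, which are given in the appendix.

## 2 Notations and Preliminaries

As in [3], $w(v)$ is the weight of $v$, $T_v$ is the subtree rooted at $v$, and $\|T\|_k$ is the least cost of a placement of $k$ proxies. We write $[N]=\{0,\dots,N-1\}$. Algorithms run on a word RAM and must accept nonnegative integer inputs bounded by any fixed polynomial.

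Fix an integer $s\ge3$ and let $t=s^3$. Hidden constants may depend on $s$. A function $f$ on $[N]^t$ is *local* if it is given as
$$f(y)=\sum_{i\le j}f_{ij}(y_i,y_j)$$
by tables of nonnegative integers.

An instance of the *triangle problem* consists of sets $X,B\subseteq[N]^t$ and $A=[m]$, with $|X|\ge2$ and $|B|=rm$, together with local functions $f_a,h_a$ for $a\in A$ and $g_b$ for $b\in B$. The goal is to minimize
$$f_a(x)+g_b(x)+h_a(b)\qquad(x\in X,\ a\in A,\ b\in B).\tag{1}$$

### 2.1 Reading the Digits of a Number

Cut the indices $1,\dots,t$ into $s^2$ consecutive blocks of length $s$. The *offset* of an index is its place, from $1$ to $s$, within its block.

The *skeleton* is the complete tree of height $s^2$ in which each internal node has one child for every pair $\{p,p'\}$ of distinct offsets. It has a constant number $L_0$ of nodes. Nodes at depth $j\ge1$ belong to block $s^2+1-j$, so earlier blocks lie deeper.

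A node with pair $\{p,p'\}$ holds two *variables*. They stand for the indices with offsets $p$ and $p'$ in its block, and their *ports* are $(p,p')$ and $(p',p)$ respectively. We write $i(\nu)$ for the index of a variable $\nu$.

An *assignment* $z$ gives each variable a value $z_\nu\in[N]$. Let $z(p,p')$ be the sum of the values of all variables with port $(p,p')$, over all blocks. We call $z$ *balanced* if, for every $p$, this sum does not depend on $p'$. For $y\in[N]^t$, define $\hat y$ by $\hat y_\nu=y_{i(\nu)}$. This assignment is balanced, because at each depth all pairs occur equally often.

Balance imposes fewer than $s^2$ equations, far too few to make all copies of a digit agree. The following function makes up for this. Put
$$R=8(t+sL_0)N,\qquad \rho_i=R^{t-i},\qquad \xi(y)=\sum_i\rho_iy_i .$$
Note that $\xi$ increases with the lexicographic order and that $0\le\xi(y)<R^t$. For an index $j$ with offset $p_j$, and a variable $\nu$ with port $(p,p')$, let
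$$\theta_j(\nu)=\begin{cases}0&\text{if }p\le p_j,\\ \rho_{j+p-p_j}&\text{if }p>p_j\text{ and }p'\ne p_j,\\ -(s-2)\rho_{j+p-p_j}&\text{if }p>p_j\text{ and }p'=p_j.\end{cases}$$
For fixed $j$ and $p$, these values sum to zero over the $s-1$ choices of $p'$. Therefore
$$\sum_\nu\theta_j(\nu)z_\nu=0\quad\text{for every balanced }z.\tag{2}$$
For $j<i(\nu)$, let $\kappa_{\nu,j}=\rho_{i(\nu)}-\theta_j(\nu)$. Both $|\theta_j(\nu)|$ and $|\kappa_{\nu,j}|$ are at most $s\rho_j/R$.

Whenever $\kappa_{\nu,j}\ne0$, some variable $\tau(\nu,j)$ of index $j$ is held by the node of $\nu$ or by one of its descendants. Indeed, if $j$ lies in an earlier block than $i(\nu)$, a descendant holds such a variable. If it lies in the same block, then $\kappa_{\nu,j}=0$ unless $p'=p_j$, and in that case we take the other variable of the same node. Omitting the terms with $\kappa_{\nu,j}=0$, define
$$\Phi(z,x)=\sum_\nu\Big(\rho_{i(\nu)}^2z_\nu^2-2\rho_{i(\nu)}xz_\nu+2z_\nu\sum_{j<i(\nu)}\kappa_{\nu,j}\,\rho_j\,z_{\tau(\nu,j)}\Big).$$

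**Lemma 2.1.** *Let $y\in[N]^t$ and let $z\ne\hat y$ be balanced. Then $\Phi(z,\xi(y))\ge\Phi(\hat y,\xi(y))+1$.*

**Proof:** Let $\delta=z-\hat y$, and abbreviate $i=i(\nu)$ and $\tau=\tau(\nu,j)$. Since $z_\nu z_\tau-y_iy_j=\delta_\nu y_j+z_\nu\delta_\tau$, the difference of the two values of $\Phi$ is
$$\sum_\nu\Big(\rho_i^2\delta_\nu^2-2\delta_\nu\sum_{j\ne i}\rho_i\rho_jy_j+2\delta_\nu\sum_{j<i}\kappa_{\nu,j}\rho_jy_j+2z_\nu\sum_{j<i}\kappa_{\nu,j}\rho_j\delta_\tau\Big).$$
Add $2\sum_j\rho_jy_j\sum_\nu\theta_j(\nu)\delta_\nu$, which is zero by (2). The terms $\delta_\nu y_j$ with $j<i$ cancel by the definition of $\kappa$, and $\theta_i(\nu)=0$. What remains is
$$\sum_\nu\rho_i^2\delta_\nu^2+2\sum_\nu\delta_\nu\sum_{j>i}(\theta_j(\nu)-\rho_i)\rho_jy_j+2\sum_\nu z_\nu\sum_{j<i}\kappa_{\nu,j}\rho_j\delta_\tau .$$

In the second sum, the coefficient of $\delta_\nu$ is at most $4tN\rho_{i(\nu)}^2/R$ in absolute value. In the third sum, a given $\delta_\tau$ occurs fewer than $2L_0$ times, always with $j=i(\tau)$. Its coefficient is thus at most $4sL_0N\rho_{i(\tau)}^2/R$ in absolute value. By the choice of $R$, the difference is at least
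$$\sum_\nu\rho_{i(\nu)}^2\big(\delta_\nu^2-|\delta_\nu|/2\big)>0 .$$
Being an integer, it is at least 1. ∎

We now unfold the skeleton into a tree called a *reader*. It has one node for each skeleton node and each choice of values for the variables on the path from the root to that skeleton node. The parent of a node is obtained by forgetting its last two values. A reader has $O(N^{2s^2})$ nodes, each with fewer than $s^2N^2$ children. Every assignment *agrees* with exactly $L_0$ of these nodes, one per skeleton node.

For a positive integer $U$, let $\psi(y)=U\Phi(\hat y,\xi(y))-\xi(y)$.

**Lemma 2.2.** *Let $f\le U$ be local. The nodes of a reader can be given integer charges $c(v)$ and integer slopes $\sigma(v)\ge0$, with slope 1 at the root, so that for all $y\in[N]^t$*
$$\min_{z\text{ balanced}}\ \sum_{v\text{ agrees with }z}\big(c(v)-\sigma(v)\xi(y)\big)=\psi(y)+f(y),\tag{3}$$
*and the minimum is attained at $\hat y$. Moreover, the points $(\xi(y),\psi(y))$ lie on the graph of a concave function.*

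**Proof:** Any two indices have variables on a common root-to-leaf path of the skeleton. Evaluate each term $f_{ij}$ on such variables, and call the total $F(z)$. Then $F\ge0$ and $F(\hat y)=f(y)$.

Each term of $U\Phi(z,x)-x+F(z)$ involves only variables on one such path. Give the term to the deepest skeleton node involved, and give $-x$ to the root. A reader node fixes all variables in the terms of its skeleton node. These terms thus add up to $c(v)-\sigma(v)x$ with $\sigma(v)\ge0$, and (3) follows from Lemma 2.1. For $f=0$, equation (3) expresses $\psi(y)$ as a minimum of affine functions of $\xi(y)$. ∎

### 2.2 Combs and Selections

A *comb* is a rooted tree with a distinguished root-to-leaf path $v_0,\dots,v_m$, its *spine*, where $m\ge1$. Every internal node must have at least three leaf children off the spine. The subtrees hanging from the spine are the *teeth*. The spine nodes carry integer *marks* $\xi_0<\dots<\xi_m$. Each internal node has an integer charge $c(v)$ and an integer slope $\sigma(v)\ge0$, with slope zero on the spine. Its *size* is its number of children minus one.

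A *stem* is a bare spine with increasing integer marks $\xi_j$ and integer charges $c(v_j)$, such that the points $(\xi_j,c(v_j))$ lie on the graph of a convex function.

A *system* consists of one stem and several combs, which we call its *parts*. Each comb has a *parent part*. This is either the stem or a comb whose parent part is the stem.

A *selection* consists of one stem node $u$ and a set $S$ of internal comb nodes that is closed under taking parents within each comb. The *signal* of the stem is the mark of $u$. The signal of a comb is the mark of its first spine node outside $S$. The *value* of the selection is
$$c(u)+\sum_{v\in S}\big(c(v)-\sigma(v)\,\mathrm{sig}(v)\big),$$
where $\mathrm{sig}(v)$ is the signal of the parent part of the comb containing $v$. The *size* of the selection is the total size of the nodes in $S$.

## 3 The Reduction

The reduction has two phases. The first turns an instance of the triangle problem into a system, and the second turns the system into a weighted tree.

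For the first phase, let $\Delta$ be an integer exceeding every value of (1), and put $U=t\Delta$. For $b\in B$, define the local function
$$\chi_b(y)=\Delta\cdot|\{i:y_i\ne b_i\}| .$$
Split $B$ into $r$ groups, and list group $e$ in lexicographic order as $b_{e,0},\dots,b_{e,m-1}$.

**L1 (stem).** The stem has one node for each $x\in X$, with mark $\xi(x)$ and charge $-2\psi(x)$. These charges are convex by Lemma 2.2.

**L2 (combs).** Create the following four families of combs, where $e$ ranges over the groups. Each comb has a spine $v_0,\dots,v_m$, initially with zero charges, and one reader hanging from each $v_i$ with $i<m$.

| Comb | Parent part | Function of the reader at $v_i$ |
|---|---|---|
| $C^1$ | stem | $f_i$ |
| $C^2_e$ | stem | $g_b$ with $b=b_{e,i}$ |
| $C^3_e$ | $C^2_e$ | $h_{m-1-i}$ |
| $C^4_e$ | $C^2_e$ | $\chi_b$ with $b=b_{e,m-1-i}$ |

In $C^2_e$, subtract $2\psi(b_{e,i})$ from the charge of the root of the reader at $v_i$.

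**L3 (spines).** Let $\Lambda_0$ be the largest absolute charge on the stem, plus the sum of $|c(v)|+\sigma(v)R^t$ over all reader nodes. Put $\Lambda=2\Lambda_0+1$. The marks of $C^2_e$ are $\xi_0=-\Lambda$ and $\xi_{i+1}=\xi(b_{e,i})$. The other combs have $\xi_i=i$. In every comb, give each internal spine node the charge $\Lambda$, and subtract $(i+1)\Lambda$ from the charge of the root of the reader at $v_i$.

**L4 (penalty).** Let $\Theta$ be an integer exceeding twice the largest absolute value that the present charges, slopes and marks allow for a selection. Add $\Theta$ to the charge of every reader node.

**L5 (sizes).** The *type* of a reader node is the pair formed by its family and its skeleton node. Number the types from $0$ to $L-1$, where $L=4L_0$.

Consider four assignments, one per family. They are all balanced exactly when the $4s(s-1)$ differences $z(p,p')-z(p,(p\bmod s)+1)$ vanish. Each difference is smaller than $J=2L_0N$ in absolute value. Multiply them by $1,J,J^2,\dots$ and add. The resulting linear form vanishes exactly when all four assignments are balanced.

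For a reader node $v$, let $\mathrm{code}(v)$ be the contribution to this form of the two variables of its skeleton node, with the values fixed by $v$. Roots have code 0. Then $|\mathrm{code}(v)|\le\Gamma/2$, where $\Gamma=2J^{4s^2}$. Attach new leaves so that each internal spine node of a comb has size $2^LL\Gamma$, and each reader node has size
$$2^{\mathrm{type}(v)}+2^L\big(\Gamma+\mathrm{code}(v)\big).$$
Each of these nodes receives at least three leaves. Finally, set
$$K=2^L-1+2^LL\Gamma(2m+3).$$

**Theorem 3.1.** *The least value of a selection of size $K$ equals $L\Theta$ plus the minimum of (1).*

**Proof:** First observe that a selection with exactly one reader node of each type uses one reader per family. Since $S$ is closed under parents, its nodes in that reader are those agreeing with some assignment. The total code is smaller than $L\Gamma$ in absolute value. Such a selection therefore has size $K$ if and only if
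$$\text{the four assignments are balanced and $S$ has $2m+2$ spine nodes.}\tag{4}$$

Let $x$, $a$ and $b=b_{e,j}$ be given. Select $x$ on the stem. In $C^1,C^2_e,C^3_e,C^4_e$, select the spine down to and including $v_a,v_j,v_{m-1-a},v_{m-1-j}$ respectively. In the readers at these four nodes, select the nodes agreeing with $\hat x,\hat x,\hat b,\hat b$. Then (4) holds, and $C^2_e$ has signal $\xi(b)$. The charges of L3 cancel. By (3), the terms $\psi(x)$ and $\psi(b)$ cancel too, and the value is $L\Theta$ plus (1).

Conversely, take a selection of size $K$ and least value. Over its reader nodes,
$$\sum 2^{\mathrm{type}(v)}\equiv 2^L-1\pmod{2^L}.$$
Repeatedly merge two equal powers, discarding $2^L$ whenever it appears. Each merge lowers the number of terms, and the process ends with $L$ distinct powers. So there are at least $L$ reader nodes, and there are exactly $L$ only if each type occurs once. By L4 and optimality there are exactly $L$, and hence (4) holds.

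Let the four readers hang from spine nodes numbered $i_1,\dots,i_4$, the second one in $C^2_e$. The charges of L3 add up to $\Lambda$ times the number of selected spine nodes that are not ancestors of these readers. Also, a reader that receives the signal $-\Lambda$ pays at least $\Lambda$ more than it would with signal 0, because its root has slope 1. Apart from these two contributions, the value is within $\Lambda_0$ of $L\Theta$.

Both contributions are zero in the selections constructed above. As $\Lambda>2\Lambda_0$, both are zero here. Thus every $C^2_{e'}$ with $e'\ne e$ has signal $-\Lambda$, and the last two readers lie in $C^3_e$ and $C^4_e$. They receive the signal $\xi(b)$, where $b=b_{e,i_2}$.

Let $x$ be the selected stem node and $b'=b_{e,m-1-i_4}$. By (3), the value is at least
$$L\Theta+f_{i_1}(x)+g_b(x)+h_{m-1-i_3}(b)+\chi_{b'}(b).$$
It is less than $L\Theta+\Delta$, so $b'=b$ and $i_2+i_4=m-1$. By (4) we have $i_1+i_2+i_3+i_4=2m-2$, and hence $m-1-i_3=i_1$. The displayed bound is therefore $L\Theta$ plus a value of (1). ∎

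We turn to the second phase. Its tree is obtained by placing a new root above the stem and hanging each comb from the last spine node of its parent part.

**Theorem 3.2.** *Consider a system in which the number of nodes and all absolute values are at most $M$, together with one selection of size $K$. Let $k$ be $K+2$ plus the number of combs. In a linear number of operations on $O(\log M)$-bit integers, we can give its directed tree $T$ nonnegative integer weights and positive integer lengths bounded by $M^{O(1)}$, such that the least value of a selection of size $K$ can be recovered from $\|T\|_k$ in linear time.*

**Proof:** We use rational numbers and round at the end. Call a set of nodes of a part *regular* if it meets each root-to-leaf path of the part exactly once. Sets that are regular in every part correspond to selections: $S$ consists of the proper ancestors, within their combs, of the chosen comb nodes. Together with the root of $T$, such a set has $k$ nodes exactly when the selection has size $K$.

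*One part.* Consider a part alone, with an extra proxy $o$, its *origin*, above $v_0$. Let $D(v)$ be the distance from $v$ to $o$. Let $W(v)$ be the total weight of the subtree of $v$, and $\ell(v)$ its number of leaves. With $\lambda=100M^4$, we will arrange that
$$W(v)D(v)=\lambda+\ell(v),\qquad W(v)\ge2\ell(v),\qquad D(v)\ge1.\tag{5}$$

On the spine, set $D(v_j)=\xi_j-\xi_0+1\le3M$, and define $W(v_j)$ by (5). Then
$$W(v_j)-W(v_{j+1})\ge\lambda/(9M^2)\ge M^2+2.$$
For the stem, this determines positive weights.

In a comb, give each internal node the weight $\sigma(v)$. At each internal spine node, designate one off-spine leaf child as *ballast*. All other off-spine leaves get weight 2. The weights assigned so far total at most $M^2$. The values $W(v_j)$ now determine the weights of $v_m$ and of the ballast leaves, and each of these is at least 2. Off the spine, define $D(v)$ by (5).

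We must check that $D(u)>D(v)$ for an off-spine child $u$ of $v$. It suffices that $\lambda(W(v)-W(u))\ge M\,W(u)$. If $u$ is not ballast, then $W(v)-W(u)\ge2$ and $W(u)\le M^2$. If it is ballast, then $W(v)-W(u)\ge\lambda/(3M)$ and $W(u)\le2\lambda$. The inequality holds in both cases.

Define the *profit* of a set $V$ of nodes as the cost saved by placing proxies on $V$, minus $\lambda|V|$. Let $v'$ be the nearest proxy strictly above $v$. The saving is $\sum_{v\in V}W(v)(D(v)-D(v'))$, so the profit is
$$\sum_{v\in V}\big(\ell(v)-W(v)D(v')\big).\tag{6}$$
A term with $v'=o$ equals $\ell(v)$, and such nodes have disjoint subtrees. Every other term is at most $-1$. This gives two properties.

(a) All regular sets have the same profit, and any other set has a profit smaller by at least 1.

(b) Under a regular set in a comb, the weight served by the origin is the total slope of the selected nodes.

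*Joining the parts.* The origin of the stem is the root of $T$. The origin of a comb is the last spine node of its parent part. Let $\mu=M^{-C}$ for a large constant $C$. In a part that is $j$ generations below the stem, multiply weights by $\mu^j$ and lengths by $\mu^{-j}$. This leaves the costs within each part unchanged.

The cost of a placement in $T$ is the sum of its costs in the separate parts, plus the cost of travelling on from the origins. The latter is at most $\mu M^{O(1)}$. If the placement is regular in every part, then by (b) it equals
$$\mu\sum_{v\in S}\sigma(v)\big(\xi^*(v)-\mathrm{sig}(v)\big),$$
where $\xi^*(v)$ is the last mark of the parent part.

*Adding the charges.* We make two small changes, stated in the units before scaling.

First, for each internal comb node $v$, pick an off-spine leaf child $u$ and subtract $\mu\,(c(v)-\sigma(v)\xi^*(v))/w(u)$ from the length of its edge. Only $u$ uses this edge, and under a regular placement $u$ is a proxy exactly when $v\in S$. Up to an additive constant, the cost therefore changes by
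$$\mu\sum_{v\in S}\big(c(v)-\sigma(v)\xi^*(v)\big).$$

Second, on the stem, subtract $\mu c(v_j)/D(v_j)$ from each $W(v_j)$. This subtracts $\mu c(v_j)$ from the saving of a single proxy at $v_j$.

Before scaling and these changes, all positive weights and lengths had numerators and denominators bounded by $M^{O(1)}$. For large $C$ they therefore stay positive, and no cost changes by more than $\mu M^{O(1)}$.

All placements of $k$ proxies incur the same total of the terms $\lambda|V|$. By (a), for large $C$, any such placement that is irregular in some part costs at least $1/2$ more than every regular one. The regular ones cost a common constant plus $\mu$ times the value of their selection.

Finally, multiply all weights and lengths by a sufficiently large integer $E=M^{O(1)}$ and round up. Each cost, divided by $E^2$, changes by less than $\mu/8$. Subtract from $\|T\|_k$ the cost of the placement for the given selection, divide by $\mu E^2$, and round to the nearest integer. The result is the least value minus the value of the given selection. ∎

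Together, the two phases reduce the triangle problem to a single $k$-median instance with
$$n=O\big(|X|+|B|N^{6s^2}\big),\qquad k=O\big(r+mN^{4s^2}\big),\qquad \text{height }O(|X|+m).\tag{7}$$
If the table entries are $N^{O(1)}$, then so are all weights and lengths, and the reduction takes $O(n)$ time. By the appendix, the same is true for undirected trees.

**Theorem 3.3.** *Let $\frac12\le\beta\le\alpha\le1$ and $\gamma\ge1$. Suppose that $\|T\|_k$ can be computed in $O(n^\gamma)$ time for directed trees, or for rooted undirected trees, with $P=\Theta(n^{1+\alpha})$ and $k=\Theta(n^\beta)$. Then for every $\varepsilon>0$ and all sufficiently large $q$, the minimum weight of a $q$-clique in an $N$-vertex graph can be computed in time*
$$O\Big(N^{\left(\frac{\gamma}{1+\alpha+\beta}+\varepsilon\right)q}\Big).$$
*In particular, $\gamma\ge(1+\alpha+\beta)\eta$.*

**Proof:** Give all missing edges and all loops a weight larger than that of any clique. We must then minimize the total weight of the pairs in a $q$-tuple of vertices. Put
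$$q_B=\Big\lceil\frac q{1+\alpha+\beta}\Big\rceil,\qquad q_A=\lfloor\beta q_B\rfloor,\qquad q_X=q-q_A-q_B .$$
For large $q$ we have $1\le q_X\le\alpha q_B+1$. Let $s\ge3$ be least with $s^3\ge q_B+1$.

Let $X$, $A$ and $B$ be the sets of all tuples of $q_X$, $q_A$ and $q_B$ vertices. Pad the tuples in $X$ and $B$ with zeros to length $t$, and number those in $A$. Define:

- $f_a(x)$ as the weight of the pairs within the combined tuple $(x,a)$;
- $g_b(x)$ as the weight of the pairs within $b$ or between $x$ and $b$;
- $h_a(b)$ as the weight of the pairs between $a$ and $b$.

These functions are local, and (1) counts every pair once.

Let $\bar n=N^{q_B+8s^2}$. By (7), the tree has $O(\bar n)$ nodes. Since $\beta\le\alpha$, its height is $O(\bar n^\alpha)$. Since $\beta\ge\frac12$, we have $r=N^{q_B-q_A}\le N^{\beta q_B+1}$ and $k=O(\bar n^\beta)$.

To reach the exact orders of magnitude, attach to the root a path of $\lceil\bar n^\alpha\rceil$ nodes ending in $\bar n$ leaves, all of weight zero. Also attach to the root $\lceil\bar n^\beta\rceil$ leaves so heavy that each must hold a proxy, and raise $k$ by their number. All new edges have length 1, and the optimum is unchanged.

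The assumed algorithm now takes $O(\bar n^\gamma)$ time. This proves the theorem, because $s^2/q\to0$ as $q\to\infty$. ∎

## Appendix: Undirected Trees

We prove Theorem 3.2 for undirected trees, assuming that every tooth node is within a constant number $H$ of edges of its spine. The system of Section 3 has $H=s^2+2$. Exponents in $M^{O(1)}$ may now depend on $H$, and $\lambda=M^{O(1)}$ is sufficiently large and common to all parts.

The new obstacle is that a spine proxy could serve the teeth above it. We therefore move the teeth halfway towards the origin. In a comb, set $D(v_j)=100M+\xi_j$. Between $o$ and $v_0$, insert nodes $u_0,\dots,u_{m-1}$ of weight zero, with
$$D(u_i)=\tfrac14\big(D(v_i)+D(v_{i+1})\big).$$
Hang the teeth of $v_i$ from $u_i$ instead. This at most doubles the number of nodes and the height. Regular sets are the same sets as before, so they contain no $u_i$.

*The teeth.* Give each internal tooth node the weight $\sigma(v)$. Give a leaf at $j$ edges from the spine the weight $M^{2(H+1-j)}$. Then $W(v)\ge4\ell(v)$. The subtree of an internal node weighs no more than a leaf at the same level, so each child $u$ of a tooth node $v$ has $W(u)\le W(v)/3$.

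Set $D(v)=(\lambda+\ell(v))/W(v)$. For large $\lambda$, every tooth node $u$ with parent $v$ satisfies $D(u)\ge2D(v)+1$. Thus $v$ is closer to $o$ than to $u$ by at least 1, and a proxy at $u$ serves only its own subtree.

Let $F$ be the set of proxies among the $u_i$ and $v_j$. Let $\pi_i$ be the amount by which $F$ shortens the distance from $u_i$ to a proxy. Let $W_i$ and $\ell_i$ be the total weight and number of leaves of the teeth at $u_i$. As in (6), these teeth contribute the profit
$$W_i\pi_i+\sum_v\big(\ell(v)-W(v)\pi(v)\big).$$
The sum is over their proxies, with $\pi(v)=\pi_i$ if $v$ has no proxy above it in its tooth and $\pi(v)=D(v')$ otherwise. All teeth together thus contribute at most
$$G=\sum_i\big(W_iD(u_i)+\ell_i\big),$$
which does not depend on $\lambda$.

Suppose $F=\{v_j\}$. For $i<j$ we have $\pi_i=0$, and it is best to cover each leaf of the teeth at $u_i$ exactly once. For $i\ge j$ we have $\pi_i=2D(u_i)-D(v_j)\ge\frac12$, and it is best to use no proxy there. These best choices are precisely the regular sets, and any other choice loses at least 1. Their contribution is
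$$G_j=\sum_i\max\big\{\ell_i,\ W_i\,(2D(u_i)-D(v_j))\big\},$$
a convex function of $D(v_j)$.

*The spine.* Let $\Omega=(\lambda+G+1-G_0)/D(v_0)$, and put
$$G'_{-1}=-\Omega,\qquad G'_j=\frac{G_{j+1}-G_j}{D(v_{j+1})-D(v_j)}\quad(0\le j<m),\qquad G'_m=\Omega.$$
Set $w(v_j)=(G'_j-G'_{j-1})/2$. By convexity, these weights are nonnegative for large $\lambda$. They sum to $\Omega$.

A single proxy at $v_0$ saves the spine nodes $\Omega D(v_0)$. Moving it from $v_j$ to $v_{j+1}$ changes this saving by $G_j-G_{j+1}$. Every regular set therefore has profit $G+1$.

If $F=\emptyset$, the profit is at most $G$. If $F=\{u_i\}$, the spine nodes save at most $51M\Omega<\lambda$. If $|F|\ge2$, they save at most $101M\Omega<2\lambda$. In these two cases the profit is again at most $G$. This proves (a). Property (b) also holds, and each node served by the origin prefers it to all other proxies by at least $1/2$.

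For the stem, use the same spine formulas with no $u_i$, with $G=0$, and with the convex sequence $G_j=\mu c(v_j)$. At $\mu=0$ this satisfies (a). For small $\mu>0$ the weights remain nonnegative and change by at most $\mu M^{O(1)}$, and the profit of $\{v_j\}$ becomes $1-\mu c(v_j)$, as required.

*Joining the parts.* Scale and join the parts, and adjust the leaf edges, as in Theorem 3.2. Assume for now that the root holds a proxy. For small $\mu$, the root is closer to the origin of a comb than any node of that comb is. Hence each node is served within its own part or through the origin of that part.

The extra distance beyond the origin is at most $\mu M^{O(1)}$ in the units of the part. Under a regular placement it equals $\mu(\xi^*(v)-\mathrm{sig}(v))$, and the margin $1/2$ keeps the same nodes served through the origin. The cost formulas and the rounding of Theorem 3.2 therefore apply unchanged.

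After rounding, give the root a weight greater than the cost of serving the whole tree from it. Every $k$-median then contains the root. ∎
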